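# A Short Proof that Sparse and Dense Relaxations of Order 1 Coincide for Quadratic Optimization Problems with Chordal Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waki, Kim, Kojima and Muramatsu showed that, for quadratic optimization problems, the sparse sums of squares (SOS) relaxation of order 1 built from any chordal extension of the sparsity graph is equivalent to the dense one. We give a short proof directly from the absence of chordless cycles. It uses no elimination ordering, simplicial node, clique tree or Schur complement. The coefficient vectors of a dense SOS representation are enlarged to a maximal family of subspaces with the required orthogonality. The projections onto these subspaces commute, and a common eigenbasis gives the sparse representation. The equivalence of the semidefinite programming relaxations of order 1 follows by a standard separation argument.

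**Key words.** Quadratic optimization problem, correlative sparsity, chordal graph, sums of squares, semidefinite programming relaxation, commuting projections

## 1 Introduction

Sums of squares (SOS) and semidefinite programming (SDP) relaxations [9] give lower bounds for polynomial optimization problems, but they grow quickly with the number of variables. Waki, Kim, Kojima and Muramatsu [14] replaced the one large SOS polynomial by several small ones, one for each maximal clique of a chordal extension of a sparsity graph. Their main theoretical result [14, Sections 3.5 and 4.5] is that this replacement loses nothing for a quadratic optimization problem (QOP) at relaxation order 1. Their proof takes a perfect elimination ordering, computes the Cholesky factorization of a perturbed matrix, and passes to a limit.

In matrix terms, the result is the decomposition of a positive semidefinite matrix with a chordal pattern into positive semidefinite matrices supported on cliques. This is due to Griewank and Toint [4] and Agler, Helton, McCullough and Rodman [1]; see also [12]. It is dual to the completion theorem of Grone, Johnson, Sá and Wolkowicz [5], which remains a basic tool for sparse QOPs [8]. The simplest proofs known to us are the one by Kakimura [7], which also controls the ranks of the summands, and the closely related Cholesky argument in [13, Section 9.2]; see the survey [15]. Both eliminate one variable at a time. They therefore rest on a separate theorem of graph theory, Dirac's theorem [3] that a chordal graph has a simplicial node, or equivalently on the existence of a perfect elimination ordering.

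The aim of this paper is to replace both the graph theorem and the elimination by one short argument. We write a quadratic SOS polynomial as $\|v_0+\sum_i x_iv_i\|^2$, where the vectors of nonadjacent nodes are orthogonal. We then enlarge the lines spanned by $v_1,\dots,v_n$ to subspaces, as far as these orthogonality relations allow. If two of the resulting projections did not commute, an induced path could be extended forever. Hence they have a common orthonormal eigenbasis, and expanding the squared norm in this basis gives the sparse representation. The argument covers singular matrices and every chordal extension, and it does not increase the number of squares.

The theorems are known, and our contribution is the proof. Representing a graph by orthogonal vectors or subspaces is standard [6, 10]. Decompositions of Gram matrices with a chordal pattern are interpreted as measurements on the underlying vectors in [11]. The step that we have not found in the literature is that a maximal family of subspaces must commute.

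Section 2 fixes the notation. Section 3 treats unconstrained problems and contains the new argument. Section 4 deduces the results for inequality constrained QOPs. Section 5 compares the proof with the elimination proofs.

## 2 Preliminaries

### 2.1 Sums of squares of affine functions

Let $N=\{1,\dots,n\}$ with $n\ge1$. For $C\subset N$, let $\Sigma(C)$ be the set of finite sums of squares of real affine functions of the variables $x_i$ $(i\in C)$. This set is written $\mathbb R[x,\mathcal A_1^C]^2$ in [14].

Let $\mathcal S$ be the space of real symmetric matrices indexed by $\{0\}\cup N$, with the inner product $V\bullet X=\operatorname{trace}(VX)$. Let $\mathcal S_+$ be its cone of positive semidefinite matrices. Every polynomial of degree at most 2 has the form

$$
f(x)=x^TQx+2q^Tx+\gamma=(1,x^T)\,V\begin{pmatrix}1\\x\end{pmatrix},
\qquad V=\begin{pmatrix}\gamma&q^T\\ q&Q\end{pmatrix},
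$$

for a unique $V\in\mathcal S$, which we call the matrix of $f$. We have $f\in\Sigma(N)$ if and only if $V\in\mathcal S_+$.

We use the elementary fact that pairwise commuting orthogonal projections $P_1,\dots,P_n$ have a common orthonormal eigenbasis. To obtain one, split the space into the range and kernel of $P_1$, split each part by $P_2$, and so on.

### 2.2 Correlative sparsity pattern graphs

The *correlative sparsity pattern graph* (csp graph) of $f$ is the graph $G(N,E)$ whose edges are the pairs $\{i,j\}$ with $i\ne j$ and $Q_{ij}\neq0$.

A graph is *chordal* if every cycle of length at least 4 has a chord. A *chordal extension* of $G(N,E)$ is a chordal graph $G(N,E')$ with $E\subset E'$. A *clique* is a possibly empty set of pairwise adjacent nodes. An *induced path* is a sequence of distinct nodes in which two nodes are adjacent exactly when they are consecutive.

Throughout, $C_1,\dots,C_p$ denote the maximal cliques of $G(N,E')$, and

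$$
D_i=\{k\in N: k\ne i,\ \{i,k\}\notin E'\}\qquad(i\in N).
$$

## 3 SOS relaxations of unconstrained quadratic optimization problems

### 3.1 Dense and sparse SOS relaxations

Consider the minimization over $\mathbb R^n$ of a polynomial $f_0$ of degree at most 2. Its dense and sparse SOS relaxations of order 1 are

$$
\text{maximize }\ \zeta\quad\text{subject to}\quad f_0-\zeta\in\Sigma(N), \tag{1}
$$

$$
\text{maximize }\ \zeta\quad\text{subject to}\quad f_0-\zeta\in\sum_{\ell=1}^p\Sigma(C_\ell). \tag{2}
$$

The following theorem, applied to $f=f_0-\zeta$, shows that (1) and (2) have the same feasible region for every chordal extension of the csp graph of $f_0$.

**Theorem 3.1.** *Let $f$ be a polynomial of degree at most 2, and let $G(N,E')$ be a chordal extension of its csp graph. If $f$ is a sum of $r$ squares of affine functions, then $f$ is a sum of $r$ squares of affine functions each of which involves only the variables of one maximal clique. In particular,*

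$$
f\in\Sigma(N)\iff f\in\sum_{\ell=1}^p\Sigma(C_\ell).
$$

### 3.2 Commuting projections

The proof is based on the following lemma.

**Lemma 3.2.** *Let $G(N,E')$ be chordal, and let $v_1,\dots,v_n\in\mathbb R^r$ satisfy $v_i^Tv_k=0$ for $i\in N$ and $k\in D_i$. Then $\mathbb R^r$ has an orthonormal basis such that $\{i\in N: e^Tv_i\neq0\}$ is a clique for every basis vector $e$.*

*Proof:* Among all families of subspaces $U_1,\dots,U_n$ of $\mathbb R^r$ with

$$
v_i\in U_i\quad\text{and}\quad U_i\perp U_k\qquad(i\in N,\ k\in D_i), \tag{3}
$$

choose one of largest total dimension. (The spans of the $v_i$ form one such family.) Let $P_i$ be the orthogonal projection onto $U_i$. Call a pair of nodes $i,j$ *bad* if $P_iP_j\ne P_jP_i$. By (3), the nodes of a bad pair are adjacent. Moreover,

$$
\text{if } i,j \text{ is bad, then } j,k \text{ is bad for some } k\in D_i. \tag{4}
$$

Indeed, $U_i=\bigcap_{k\in D_i}\ker P_k$, because enlarging $U_i$ to this intersection preserves (3). An empty intersection means $\mathbb R^r$. If $P_j$ commutes with all these $P_k$, it maps each $\ker P_k$, and hence $U_i$, into itself. Then $P_jP_i=P_iP_jP_i$ is symmetric, so $P_jP_i=P_iP_j$. This proves (4).

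Suppose that a bad pair exists. Take a longest induced path $i_1,\dots,i_t$ $(t\ge2)$ whose last two nodes form a bad pair. By (4), there is a $k\in D_{i_{t-1}}$ such that $i_t,k$ is bad. The node $k$ is adjacent to $i_t$ and differs from $i_{t-1}$, so it is not on the path. Since the path is longest, $i_1,\dots,i_t,k$ is not induced. As $k$ is not adjacent to $i_{t-1}$, it is adjacent to some $i_s$ with $s\le t-2$. For the largest such $s$, the nodes $i_s,\dots,i_t,k$ form a chordless cycle of length at least 4, a contradiction.

Thus the $P_i$ commute and have a common orthonormal eigenbasis. Let $e$ be a basis vector. For each $i$, either $e\in U_i$ or $e\perp U_i$. Hence $e^Tv_i\ne0$ implies $e\in U_i$. Two subspaces containing $e$ are not orthogonal, so by (3) the nodes $i$ with $e\in U_i$ are pairwise adjacent. ∎

### 3.3 Sparse representations of quadratic functions

*Proof of Theorem 3.1:* Collect the $r$ affine functions into a vector, so that

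$$
f(x)=\Big\|v_0+\sum_{i\in N}x_iv_i\Big\|^2\qquad\text{with } v_0,v_1,\dots,v_n\in\mathbb R^r.
$$

Comparing coefficients gives $v_i^Tv_k=Q_{ik}=0$ for $k\in D_i$. Let $e_1,\dots,e_r$ be the basis given by Lemma 3.2 for $v_1,\dots,v_n$. Then

$$
f(x)=\sum_{s=1}^r\Big(e_s^Tv_0+\sum_{i\in N}(e_s^Tv_i)\,x_i\Big)^2 .
$$

The variables in each square are indexed by a clique, which lies in some $C_\ell$. This proves the first assertion and the implication $\Rightarrow$. The converse holds because $\Sigma(C_\ell)\subset\Sigma(N)$. ∎

If the matrix $V$ of $f$ is positive semidefinite, we can take $r=\operatorname{rank}V$. So the proof also gives the rank-preserving decomposition of [7].

As an example, take the path with edges $\{1,2\},\{2,3\}$ and $f=(x_1+x_2+x_3)^2+(x_1-x_3)^2$. Here $v_1=(1,1)^T$, $v_2=(1,0)^T$ and $v_3=(1,-1)^T$. The maximal family is $U_1=\mathbb Rv_1$, $U_2=\mathbb R^2$, $U_3=\mathbb Rv_3$. The eigenbasis $(1,\pm1)^T/\sqrt2$ gives

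$$
f=\tfrac12(2x_1+x_2)^2+\tfrac12(x_2+2x_3)^2 .
$$

## 4 SOS and SDP relaxations of inequality constrained QOPs

Let $f_k(x)=x^TQ_kx+2q_k^Tx+\gamma_k$ have the matrix $\widetilde Q_k\in\mathcal S$ $(k=0,1,\dots,m)$, and consider the QOP

$$
\text{minimize }\ f_0(x)\quad\text{subject to}\quad f_k(x)\ge0\quad(k=1,\dots,m). \tag{5}
$$

Its *aggregated sparsity graph* is the union of the csp graphs of $f_0,\dots,f_m$. In this section $G(N,E')$ is any chordal extension of that graph. This includes every chordal extension of the possibly larger graph of [14, Section 4.1]. No convexity, boundedness or constraint qualification is assumed.

### 4.1 Lagrangian duals

Let $L(\cdot,\varphi)=f_0-\sum_{k=1}^m\varphi_kf_k$. The dense and sparse SOS relaxations of order 1, which are (25) and (26) of [14], are

$$
\text{maximize }\ \zeta\quad\text{subject to}\quad L(\cdot,\varphi)-\zeta\in\Sigma(N),\quad\varphi\in\mathbb R^m_+, \tag{6}
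$$

$$
\text{maximize }\ \zeta\quad\text{subject to}\quad L(\cdot,\varphi)-\zeta\in\sum_{\ell=1}^p\Sigma(C_\ell),\quad\varphi\in\mathbb R^m_+. \tag{7}
$$

**Theorem 4.1.** *For every QOP (5) and every chordal extension of its aggregated sparsity graph, problems (6) and (7) have the same feasible pairs $(\zeta,\varphi)$. Hence they have the same optimal value and the same optimal solutions.*

*Proof:* For each $(\zeta,\varphi)$, the graph $G(N,E')$ is a chordal extension of the csp graph of $L(\cdot,\varphi)-\zeta$. Apply Theorem 3.1. ∎

### 4.2 Primal approach

Let $\mathcal L=\{Y\in\mathcal S: Y_{ik}=0\ (i\in N,\ k\in D_i)\}$. Let $\pi:\mathcal S\to\mathcal L$ be the orthogonal projection, which sets these entries to zero. Write $Y[C]$ for the principal submatrix of $Y$ indexed by $\{0\}\cup C$, and define

$$
\mathcal K=\{Y\in\mathcal L: Y[C_\ell]\text{ is positive semidefinite }(\ell=1,\dots,p)\}.
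$$

The dense and sparse SDP relaxations of order 1 are

$$
\text{minimize }\ \widetilde Q_0\bullet X\quad\text{subject to}\quad \widetilde Q_k\bullet X\ge0\ (k=1,\dots,m),\quad X_{00}=1,\quad X\in\mathcal S_+, \tag{8}
$$

$$
\text{minimize }\ \widetilde Q_0\bullet Y\quad\text{subject to}\quad \widetilde Q_k\bullet Y\ge0\ (k=1,\dots,m),\quad Y_{00}=1,\quad Y\in\mathcal K. \tag{9}
$$

They are equivalent even when there is a duality gap. We include the usual passage from decomposition to completion [13, 15] to keep the paper self-contained.

**Theorem 4.2.** *For every QOP (5) and every chordal extension of its aggregated sparsity graph, $\pi$ maps the feasible region of (8) onto that of (9) and preserves the objective value.*

*Proof:* Every $\widetilde Q_k$ lies in $\mathcal L$, so $\widetilde Q_k\bullet X=\widetilde Q_k\bullet\pi(X)$. Also $\pi(X)_{00}=X_{00}$. It therefore suffices to prove $\pi(\mathcal S_+)=\mathcal K$. The inclusion $\subset$ holds because $\pi(X)[C_\ell]=X[C_\ell]$.

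The convex cone $\pi(\mathcal S_+)$ is closed, since $\pi$ preserves the diagonal and positive semidefinite matrices with bounded diagonals are bounded. Suppose that $Y\in\mathcal K$ lies outside this cone. By the separation theorem, there is a $V\in\mathcal L$ with

$$
V\bullet Y<0\qquad\text{and}\qquad V\bullet X=V\bullet\pi(X)\ge0\quad(X\in\mathcal S_+).
$$

The second condition gives $V\in\mathcal S_+$. Theorem 3.1, applied to the polynomial with matrix $V$, yields $V=\sum_s w_sw_s^T$, where each $w_s$ is supported in some $\{0\}\cup C_\ell$. Then $V\bullet Y=\sum_s w_s^TYw_s\ge0$, a contradiction. ∎

## 5 Concluding discussions

Starting from the definition of a chordal graph, an elimination proof of Theorem 3.1 has two parts. The first is Dirac's theorem. Its classical proof shows that minimal separators are cliques, and then proves by induction the stronger statement that a noncomplete chordal graph has two nonadjacent simplicial nodes [2, 3]. The second part is another induction, on the matrix. It must check that each elimination step preserves positive semidefiniteness and the zero pattern. It must also handle zero pivots, either as a separate case or by the perturbation and limit of [14].

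The proof given here needs neither part. It consists of one maximal choice, the invariance property (4), and one extension of an induced path. Chordality is used once, in the form of its definition. The only linear algebra needed for Lemma 3.2 is the common eigenbasis of commuting projections. Singular matrices require no attention because nothing is inverted, and the linear terms require none because $v_0$ is unrestricted.

The gain is in the complete argument from the definitions. When a perfect elimination ordering is already available, elimination is also short, and sparse Cholesky factorization remains the natural way to compute a decomposition. As in [14], the equivalence concerns quadratic problems at order 1, and no claim is made for higher orders.
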